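# Symmetric vs Asymmetric Weights in Graph Neural Networks: The Optimal Width for Fixed-Point Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit graph neural networks (IGNNs) define node embeddings by a fixed-point equation with unrestricted weights. Unfolded graph neural networks (UGNNs) define them by minimizing an energy, which forces the weights to be symmetric. Yang et al. (2021) stated an equivalence between the two for linear activations on a given graph. We prove an equivalence for nonlinear activations that holds on all undirected graphs at once, and we determine its cost. Consider IGNNs of width $d$ with any component-wise non-expansive activation and weight norm at most $\kappa\in[1/2,1)$. For small $\epsilon$, the worst-case UGNN width needed to reproduce their fixed points within $\epsilon$ is
$$\Theta\!\left(\frac{d\,\log(1/\epsilon)}{\sqrt{1-\kappa}}\right).$$
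The lower bound uses signed edge weights and holds against every convex node penalty and every locally Lipschitz encoder and decoder. For monotone IGNNs we determine the leading constant within a factor of two, and exactly for two-population weights. For linear and ReLU activations we also characterize when the error can be zero. Finally, we show that the earlier linear statement fails without a restriction on the spectrum of the weights.

## 1 Introduction

A graph neural network can propagate information over long distances by repeating one layer until the embeddings stop changing. IGNNs (Gu et al., 2020) do this with an arbitrary weight matrix, subject only to a condition that makes the fixed point unique. UGNNs take the layer to be a descent step on a graph-regularized energy. The energy makes the embeddings interpretable, but it requires symmetric propagation weights and monotone activations.

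Yang et al. (2021) asked how much these restrictions matter. Their fixed-point equivalence theorem treats the identity activation, with the graph and features given in advance. For nonlinear activations they gave an algebraic sufficient condition and left the existence of a necessary condition open. Three questions remain. Can every nonlinear IGNN be matched by a single UGNN on all graphs? How wide must that UGNN be? When can the match be exact?

Section 2 fixes notation, and Sections 3 and 4 describe the two model classes. Section 5 reviews earlier work and states the results. All proofs are in the Appendix. Our contributions are the following.

- **Nonlinear equivalence.** Every contractive or monotone IGNN is approximated by a strongly convex UGNN whose parameters do not depend on the graph or the features. The error decays exponentially in the width. Contractive IGNNs may have non-monotone activations.
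- **Optimal width.** We prove a matching lower bound. It holds however the convex penalty, encoder and decoder are designed.
- **Exact equivalence.** A monotone ReLU IGNN is reproduced exactly by some UGNN if and only if a positive diagonal rescaling symmetrizes its weights. For the identity activation, the criterion is diagonalizability over $\mathbb R$.

## 2 Basic Setup

A propagation operator $P\in\mathbb R^{n\times n}$ is *admissible* if $P=P^\top$ and $\|P\|_2\le1$. This includes the symmetrically normalized adjacency matrix of every undirected graph, and it allows signed weights.

The matrix $X\in\mathbb R^{n\times d}$ contains the node features after any base predictor has been applied, so the two models share that predictor. Embeddings are row vectors, and node-wise maps act on matrices row by row.

For an even dimension we write
$$J=\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$

## 3 Two Classes of Implicit GNNs

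An IGNN $(\sigma,W)$ of width $d$ outputs the solution of
$$Y^*=\sigma(PY^*W+X). \tag{1}$$
The activation $\sigma$ acts entry-wise, may differ between columns, is 1-Lipschitz, and satisfies $\sigma(0)=0$. Put $H=(W+W^\top)/2$ and $K=(W-W^\top)/2$.

**Contractive IGNNs.** The model is *$\kappa$-contractive* if $\|W\|_2\le\kappa$, where $0<\kappa<1$. No monotonicity of $\sigma$ is required. Banach's theorem gives a unique solution of (1).

**Monotone IGNNs.** For $\tau>0$, the model is *$\tau$-monotone* if $\sigma$ is non-decreasing, $h:=\|H\|_2<1$, and
$$|x^*Kx|\le\tau\left(\|x\|^2-|x^*Hx|\right)\qquad\text{for all }x\in\mathbb C^d. \tag{2}$$
Any $W$ with $h<1$ satisfies (2) for $\tau\ge\|K\|_2/(1-h)$, so the skew part may be arbitrarily large. Equation (1) is then a strongly monotone inclusion and has a unique solution, as in Winston and Kolter (2020) and Baker et al. (2023).

A monotone IGNN has *two populations* if its channels split into two equal groups for which $H$ is block diagonal and $K$ is block off-diagonal. This is the coupling pattern of the excitatory–inhibitory networks of Seung et al. (1998). An example is $W=\tau J$.

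## 4 Unfolded GNNs and Simulation

A UGNN of width $M$ consists of:

- symmetric matrices $A,S\in\mathbb R^{M\times M}$ with $A\pm S\succ0$;
- a proper, closed, convex penalty $\phi$ on $\mathbb R^M$, which need not be separable;
- a locally Lipschitz encoder $f:\mathbb R^d\to\mathbb R^M$ and decoder $g:\mathbb R^M\to\mathbb R^d$.

Its output is $\hat Y=g(Z)$, where $Z\in\mathbb R^{n\times M}$ minimizes
$$\mathcal E(Z)=\tfrac12\langle Z,\,ZA-PZS\rangle-\langle Z,f(X)\rangle+\sum_{i=1}^n\phi(z_i). \tag{3}$$
This is the energy in Section 5.1 of Yang et al. (2021), with $\widetilde L=I-P$, $S=W_p^s$ and $A=W_f^s+W_p^s$. The condition $A\pm S\succ0$ says that the quadratic part is strongly convex for every admissible $P$. Proximal gradient layers with a suitable step size therefore converge to $Z$.

A UGNN *$\epsilon$-simulates* an IGNN if
$$\|\hat Y-Y^*\|_F\le\epsilon\sqrt{nd}$$
for every $n$, every admissible $P$, and every $X$ with $\|X\|_F\le\sqrt{nd}$. Let $M_\epsilon(\sigma,W)$ be the least width of such a UGNN. A simulation is *exact* if $\hat Y=Y^*$ for all admissible $P$ and all $X$.

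## 5 How Much Width Do Symmetric Weights Cost?

Symmetric networks are known to approximate feedforward networks when successive layers are scaled so that feedback becomes negligible (Xie and Seung, 2003; Scellier and Mishra, 2023). Yang et al. (2021) use a related block structure to match finitely many graph convolutions. Applying these ideas to the plain iteration of (1) leads to a width of order $d\log(1/\epsilon)/(1-\kappa)$. Other work relates particular equilibrium architectures to convex problems (Revay et al., 2020; Xie et al., 2023).

On the negative side, Ran-Milo et al. (2024) separate real from complex eigenvalues in linear sequence models. We are not aware of an earlier width lower bound for simulating an IGNN with the nonlinear energies (3).

Our main result gives the correct order.

**Theorem 1.** *There are absolute constants $c_0,c_1,c_2>0$ such that, for all $d\ge1$, $\kappa\in[1/2,1)$ and $0<\epsilon\le c_0(1-\kappa)$,*
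$$c_1\frac{d\log(1/\epsilon)}{\sqrt{1-\kappa}}\;\le\;\max_{(\sigma,W)}M_\epsilon(\sigma,W)\;\le\;c_2\frac{d\log(1/\epsilon)}{\sqrt{1-\kappa}},$$
*where the maximum is over all $\kappa$-contractive IGNNs of width $d$.*

### 5.1 The Linear Equivalence Revisited

The theorem in Section 6.1 of Yang et al. (2021) concerns $\sigma=\mathrm{id}$. It asserts that there are $Y'$ arbitrarily close to $Y^*$, a right-invertible $T$, a symmetric $S$ and a matrix $\widetilde W$ such that
$$Y'T=PY'TS+X\widetilde W. \tag{4}$$
Its proof diagonalizes a perturbation of $W$ over $\mathbb C$ and treats the diagonal factor as Hermitian. That step requires real eigenvalues, and without them the conclusion can fail.

**Lemma 2.** *There is an instance with $n=4$, $d=2$ and $\|W\|_2=1/2$ in which (4) has no solution with $Y'$ in some neighborhood of $Y^*$, whatever the size of $S$.*

Equation (4) confines the wide embedding $Y'T$ to rank at most $d$. The results below recover equivalence by using the additional channels.

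### 5.2 Sufficient Width

**Theorem 3.** *In each case below there is a UGNN with a separable penalty and linear $f$ and $g$ that satisfies the stated bound for all admissible $P$ and all $X$.*

*(a) For a $\tau$-monotone IGNN and $N\ge1$, width $Nd$ achieves*
$$\|\hat Y-Y^*\|_F\le\frac{30(N+1)^{3/2}}{1-h}\,e^{-\gamma N}\|X\|_F,\qquad\gamma=\operatorname{arsinh}(1/\tau).$$

*(b) If that IGNN has two populations and $N\ge2$, width $Nd/2$ achieves the same bound with $e^{-\gamma(N-1)}$ in place of $e^{-\gamma N}$.*

*(c) For a $\kappa$-contractive IGNN and $N\ge1$, width $2Nd$ achieves*
$$\|\hat Y-Y^*\|_F\le\frac{60(N+1)^{3/2}}{1-\kappa}\,e^{-\gamma N}\|X\|_F,\qquad\gamma=\operatorname{arcosh}(1/\kappa).$$

In (a) and (b), the proximal operator of $\phi$ consists of rescaled copies of $\sigma$. In particular, a monotone ReLU IGNN is simulated by a ReLU UGNN.

The construction couples $N$ copies of the embedding and symmetrizes the coupling by geometric rescaling. That rescaling is the device of the weak-feedback papers above, and it also appears as the imaginary gauge transformation of Hatano and Nelson (1996). The factor $e^{-\gamma}$ in (a) is the classical rate for linear systems with positive definite symmetric part (Concus and Golub, 1976; Widlund, 1978). Chen and Wei (2023) study related nonlinear iterations.

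We compensate for the feedback in the forward weights, so the feedback need not vanish as $\epsilon\to0$. For a fixed IGNN, a constant factor more width then keeps all weights polynomially bounded in $1/\epsilon$ (Appendix B.3).

### 5.3 Necessary Width

**Theorem 4.** *(a) Let $d$ be even, $\tau>0$ and $\gamma=\operatorname{arsinh}(1/\tau)$. Then*
$$M_\epsilon(\mathrm{id},\tau J)\ge\frac d2\left(\frac1\gamma\log\frac{1}{(4+4\tau^2)^{1/4}\,\epsilon}-1\right).$$

*(b) Let $d\ge1$, $0<\kappa<1$ and $\epsilon\le1/e$. Put $\gamma=\operatorname{arcosh}(1/\kappa)$ and $\ell=\log\frac1{\epsilon(1-\kappa)}$. Then*
$$M_\epsilon(|\cdot|,\kappa I)\ge\frac d2\left(\frac1\gamma\log\frac{(1-\kappa^2)^{1/4}}{8\epsilon\sqrt\ell}-1\right).$$

The difficulty is that a non-smooth UGNN can approximate a function without approximating its derivative, so linearizing at a point gives no information. We instead build graphs on which the average linear response of any UGNN is a rational filter with $O(M)$ poles, all of them real. The target filter has non-real poles, and a Blaschke product estimate in the tradition of Walsh (1969) bounds the distance between the two.

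The averaging uses a spherical form of Stein's identity (Stein, 1981). Its Gaussian counterpart underlies the mean-field theory of low-rank recurrent networks (Mastrogiuseppe and Ostojic, 2018; Beiran et al., 2021).

Theorems 3(b) and 4(a) have the same leading constant, which gives the following.

**Corollary 5.** *As $\epsilon\to0$,*
$$M_\epsilon(\mathrm{id},\tau J)=(1+o(1))\,\frac{d\log(1/\epsilon)}{2\operatorname{arsinh}(1/\tau)}.$$
*Asymptotically, no $\tau$-monotone IGNN of width $d$ with two populations needs more than this, and no $\tau$-monotone IGNN of width $d$ needs more than twice this.*

### 5.4 When Is the Equivalence Exact?

The next result supplies a necessary and sufficient condition of the kind Yang et al. asked for, when one UGNN must serve all admissible graphs.

**Theorem 6.** *Let $\|H\|_2<1$.*

*(a) The IGNN $(\mathrm{id},W)$ has an exact simulation if and only if $W$ is diagonalizable over $\mathbb R$.*

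*(b) The IGNN $(\mathrm{ReLU},W)$ has an exact simulation if and only if $G^{-1}WG$ is symmetric for some positive diagonal $G$.*

*In both cases, width $d$ suffices whenever any finite width does.*

## 6 Conclusions

- Asymmetric weights and non-monotone activations do not let contractive IGNNs compute anything that convex UGNNs cannot approximate. The worst-case cost is a width factor of order $\log(1/\epsilon)/\sqrt{1-\kappa}$.
- For linear and ReLU models, additional width improves approximation but never creates an exact equivalence.
- The leading constant remains open within a factor of four for contractive IGNNs, and within a factor of two for general monotone IGNNs. The contractive lower bound uses the activation $|\cdot|$, so IGNNs that are both contractive and monotone may have a milder dependence on $\kappa$.
- The upper bounds cover all undirected graphs. The lower bounds and necessary conditions use signed propagation operators and convex energies without attention. We have not proved them for nonnegative $P$ alone or for non-convex energies.

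## Appendix A. Notation and Standard Facts

Given $\tau>0$, put $m=\sqrt{1+\tau^2}$ and $q=\tau/(1+m)=e^{-\operatorname{arsinh}(1/\tau)}$. Then
$$m=\frac{1+q^2}{1-q^2},\qquad\tau=\frac{2q}{1-q^2}.$$
In the contractive case we take $\beta=\sqrt{1-\kappa^2}$ and $\tau=\kappa/\beta$. This gives $m=1/\beta$ and $q=e^{-\operatorname{arcosh}(1/\kappa)}$.

We use three standard facts (Bauschke and Combettes, 2017).

1. Subdifferentials of convex functions are monotone.
2. The proximal operator of a proper closed convex function is 1-Lipschitz and is the gradient of a convex function.
3. Every non-decreasing 1-Lipschitz function on $\mathbb R$ is such a proximal operator.

## Appendix B. Proofs of the Upper Bounds

Fix a $\tau$-monotone IGNN, and write $\sigma=\operatorname{prox}_\psi$ with $\psi$ convex and separable. For an admissible $P$, define
$$\mathcal BY=Y-PYH,\qquad VY=\tau^{-1}\mathcal B^{-1}(PYK),\qquad\langle Y,Y'\rangle_{\mathcal B}=\langle\mathcal BY,Y'\rangle .$$
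The operator $\mathcal B$ is symmetric with $\mathcal B\succeq(1-h)I$, and $V$ is skew-adjoint for $\langle\cdot,\cdot\rangle_{\mathcal B}$.

For each eigenvalue $\lambda$ of $P$, condition (2) gives $|\lambda x^*Kx|\le\tau x^*(I-\lambda H)x$. Hence $V$ has numerical radius at most one. Since $V$ is normal, $\|V\|_{\mathcal B}\le1$.

Equation (1) is equivalent to
$$X-\mathcal B(I-\tau V)Y^*\in\partial\psi(Y^*). \tag{5}$$
Since $0\in\partial\psi(0)$, monotonicity gives $\|Y^*\|_{\mathcal B}^2\le\langle X,Y^*\rangle$. Therefore
$$\|Y^*\|_{\mathcal B}\le\|X\|_F/\sqrt{1-h}. \tag{6}$$

For an integer $j$, let $V_j=I$ if $j$ is even and $V_j=V$ if $j$ is odd.

### B.1 The Construction

Fix $N$ and $t\in[q,1)$. Set $r=q/t\le1$ and $\delta=\sqrt{1-t}/10$. Define
$$a_0=m,\qquad a_j=2m(-1)^{\lceil j/2\rceil}q^j\quad(j\ge1).$$
The even terms sum to $m(1-q^2)/(1+q^2)=1$. The odd terms sum to $-2mq/(1+q^2)=-\tau$. Thus
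$$\sum_{j\ge0}a_jV_j=I-\tau V. \tag{7}$$

Define an $N\times N$ array $(c_{kl})$ row by row, in the order $k=N,\dots,1$:
$$\begin{aligned}
c_{kl}&=(-\delta^2)^{l-k}c_{lk}&&(k<l\le N),\\
e_{k,j}&=\sum_{l>k,\ l-k\equiv j\ (\mathrm{mod}\ 2)}c_{kl}&&(j=1,2),\\
c_{k,k-j}&=a_j-e_{k,j}&&(0\le j<k).
\end{aligned}$$
Here $e_{k,j}=0$ for $j\notin\{1,2\}$. The first line is the feedback that symmetry requires. The third line subtracts its total from the forward weights.

We claim that
$$|e_{k,j}|\le3m\delta^2q^j,\qquad\text{and hence}\qquad|c_{k,k-j}|\le3mq^j. \tag{8}$$
Indeed, for $j\in\{1,2\}$, downward induction on $k$ gives
$$|e_{k,j}|\le\sum_{i=j,j+2,\dots}2m\delta^{2i}q^i+\delta^{2j}\cdot3m\delta^2q^j\le m\delta^2q^j\left(\frac2{1-\delta^4}+3\delta^2\right),$$
and the last factor is less than $3$.

Put $\hat c_{kl}=\delta^{k-l}c_{kl}$, so that $\hat c_{kl}=(-1)^{k-l}\hat c_{lk}$. Define $A$ and $S$ by their $d\times d$ blocks:
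$$(A_{lk},S_{lk})=\begin{cases}(\hat c_{kl}I,\ \hat c_{kl}H)&k-l\text{ even},\\ (0,\ -\hat c_{kl}K/\tau)&k-l\text{ odd}.\end{cases}$$
Both matrices are symmetric and do not depend on $P$. For $Z=(Z_1,\dots,Z_N)$ we have
$$(ZA-PZS)_k=\mathcal B\sum_l\hat c_{kl}V_{k-l}Z_l .$$

The diagonal coefficients are $\hat c_{kk}=m$. By (8), $\sum_{l\ne k}|\hat c_{kl}|\le6m\delta/(1-\delta)\le2m/3$. Therefore
$$\langle Z,ZA-PZS\rangle\ge\frac m3\sum_k\|Z_k\|_{\mathcal B}^2 .$$
Taking $n=1$ and $P=\pm1$ shows that $A\pm S\succ0$.

Finally, let
$$\phi(z^{(1)},\dots,z^{(N)})=\sum_k\delta^{2k}\psi(\delta^{-k}z^{(k)}),\qquad f(x)=(\delta x,\dots,\delta^Nx).$$
Let $Z$ minimize (3), and put $Y_k=\delta^{-k}Z_k$. The optimality condition is
$$X-\mathcal B(\mathcal CY)_k\in\partial\psi(Y_k),\qquad(\mathcal CY)_k:=\sum_lc_{kl}V_{k-l}Y_l. \tag{9}$$

### B.2 The Error Estimate

Equip $N$-tuples with the inner product $\langle Y,Y'\rangle_r=\sum_kr^{-2k}\langle Y_k,Y'_k\rangle_{\mathcal B}$.

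**Lemma 7.** *The errors $\Delta_k=Y_k-Y^*$ satisfy $\|\Delta\|_r\le11(1-t)^{-3/2}\|Y^*\|_{\mathcal B}$.*

**Proof.** We first show that $\mathcal C$ is coercive. Let $\mathcal D$ be the shift $(\mathcal DY)_k=Y_{k-1}$, with $Y_0=0$. Then $\|\mathcal D\|_r\le1/r$. Put $\mathcal A=\sum_ja_j\mathcal D^jV_j$.

Complexify, and decompose orthogonally into the eigenspaces of $V$. Its eigenvalues are $i\nu$ with $|\nu|\le1$. On such an eigenspace, $\mathcal A$ is affine in $\nu$. At $\nu=\pm1$ it equals
$$m\Big(I+2\sum_{j\ge1}\mathcal T^j\Big)=m(I+\mathcal T)(I-\mathcal T)^{-1},\qquad\mathcal T=\mp iq\mathcal D,\quad\|\mathcal T\|_r\le t.$$
For $x=(I-\mathcal T)w$,
$$\operatorname{Re}\langle(I+\mathcal T)w,x\rangle_r=\|w\|_r^2-\|\mathcal Tw\|_r^2\ge\frac{1-t^2}{(1+t)^2}\|x\|_r^2\ge\frac{1-t}2\|x\|_r^2 .$$
Taking convex combinations in $\nu$ gives $\langle\mathcal Ax,x\rangle_r\ge\frac12m(1-t)\|x\|_r^2$ for all real $x$.

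By (8), each of the two nonzero subdiagonals of $\mathcal C-\mathcal A$ has norm at most $3m\delta^2$. Since $r\le1$, its $j$-th superdiagonal has norm at most $3m\delta^{2j}$. Hence $\|\mathcal C-\mathcal A\|_r\le10m\delta^2=m(1-t)/10$, and
$$\langle\mathcal Cx,x\rangle_r\ge\tfrac25m(1-t)\|x\|_r^2. \tag{10}$$

Next, apply monotonicity of $\partial\psi$ to (5) and (9), and sum over $k$ with weights $r^{-2k}$. This gives $\langle\mathcal C\Delta,\Delta\rangle_r\le\langle\rho,\Delta\rangle_r$, where by (7)
$$\rho_k=(I-\tau V)Y^*-\sum_lc_{kl}V_{k-l}Y^*=\sum_{j\ge k}(a_j-e_{k,j})V_jY^* .$$
Within each parity, the $a_j$ with $j\ge k$ alternate in sign and decrease in modulus. Each of the two tails is therefore at most $2mq^k$ in modulus. Together with (8), this gives
$$\|\rho_k\|_{\mathcal B}\le(4+6\delta^2)mq^k\|Y^*\|_{\mathcal B}.$$
Since $q/r=t$, it follows that $\|\rho\|_r\le4.06\,m(1-t)^{-1/2}\|Y^*\|_{\mathcal B}$. Combining this with (10) proves the lemma. ∎

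### B.3 Proof of Theorem 3

**(a)** Take $t=N/(N+1)$. If $t<q$, then $q^N>1/e$, and by (6) the decoder $g=0$ already meets the bound.

Otherwise use the decoder $g(z)=\delta^{-N}z^{(N)}$, so that $\hat Y=Y_N$. Lemma 7 and (6) give
$$\|\hat Y-Y^*\|_F\le\frac{11\,(q/t)^N}{(1-t)^{3/2}(1-h)}\|X\|_F. \tag{11}$$
The claim follows from $t^{-N}\le e$ and $11e<30$.

The choice $t=\sqrt q$ in (11) instead gives error $O(q^{N/2})$ with $\delta$ independent of $N$. Then $A$, $S$ and $f$ are bounded, and the decoder has norm $\delta^{-N}=\epsilon^{-O(1)}$. This proves the remark on weight sizes in Section 5.2.

**(b)** The case $t<q$ is handled as in (a). Otherwise, label the channels by their block $k$ and population $p\in\{1,2\}$. The matrices $A$ and $S$ couple only channels for which $k+p$ has the same parity, and $\phi$ is separable. The energy therefore splits into two independent energies, each of width $Nd/2$.

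Keep one of them. It contains one population of $Y_N$ and the other population of $Y_{N-1}$, and we output these. Since $H$ is block diagonal, the populations are orthogonal for $\langle\cdot,\cdot\rangle_{\mathcal B}$. The output error in that norm is thus at most $r^{N-1}\|\Delta\|_r$. Conclude as in (a).

**(c)** The functions
$$\sigma_1(u)=\frac{\sigma(u)+u}2,\qquad\sigma_2(u)=\frac{\sigma(-u)+u}2$$
are non-decreasing, 1-Lipschitz and zero at zero. Let $U=PY^*W+X$, $Y_+=\sigma_1(U)$ and $Y_-=\sigma_2(-U)$. Then $Y^*=Y_++Y_-$.

The pair $(Y_+,Y_-)$ is the fixed point of an IGNN of width $2d$ with activation $(\sigma_1,\sigma_2)$, input $(X,-X)$ and weights
$$\overline W=\begin{pmatrix}W&-W\\ W&-W\end{pmatrix}.$$
For a unit vector $x=(x_1,x_2)\in\mathbb C^{2d}$, the number $w=x^*\overline Wx$ satisfies
$$|w|=|(x_1+x_2)^*W(x_1-x_2)|\le\kappa .$$
Hence $|\operatorname{Re}w|+|\operatorname{Im}w|/\tau\le\kappa\sqrt{1+\tau^{-2}}=1$ for $\tau=\kappa/\beta$. The doubled IGNN is therefore $\tau$-monotone with $h\le\kappa$.

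Apply (a) to it. Doubling the input and adding the two outputs each cost a factor $\sqrt2$. ∎

## Appendix C. Proofs of the Lower Bounds

Fix any UGNN of width $M$. The substitution $Z\mapsto ZA^{1/2}$ lets us assume that $A=I$ and $s:=\|S\|_2<1$. With $\pi=\operatorname{prox}_\phi$, the minimizer then satisfies
$$Z=\pi(PZS+f(X)). \tag{12}$$

### C.1 Graphs on Which Every UGNN Responds Linearly

*Test data* consist of symmetric $T\times T$ matrices $Q_1,\dots,Q_p$ of norm at most one, and row vectors $\bar x,x_1,\dots,x_p\in\mathbb R^{Td}$, with $p\ge2$.

Consider the sphere of radius $\sqrt p$ in $\mathbb R^p$. Choose a sequence of finite multisets $\Xi$ on it, each with mean zero and identity second moment, whose empirical measures converge weakly to the uniform measure. Growing unions of independent uniform rotations of $\{\pm\sqrt p\,e_a\}$ have these properties almost surely.

The *test graph* has nodes $(b,\xi)\in\{1,\dots,T\}\times\Xi$ and propagation operator
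$$P_{(b,\xi),(b',\xi')}=\frac1{|\Xi|}\sum_a(Q_a)_{bb'}\,\xi_a\xi'_a .$$
This operator is admissible, because the coordinate functions $\xi_a$ are orthonormal on $\Xi$.

For a signal $Y$, let $Y(\xi)$ be the concatenation of its $T$ rows at $\xi$. Define its coefficients by $Y_{[a]}=|\Xi|^{-1}\sum_\xi\xi_aY(\xi)$. Then
$$(PYW)(\xi)=\sum_a\xi_aY_{[a]}(Q_a\otimes W),\qquad\sum_a\|Y_{[a]}\|^2\le\frac{\|Y\|_F^2}{|\Xi|}, \tag{13}$$
where the second relation is Bessel's inequality. The input is $X(\xi)=\bar x+\sum_a\xi_ax_a$.

**Lemma 8.** *For any test data there are real matrices $B,C,D$ and a symmetric $TM\times TM$ matrix $0\preceq G\preceq I$ with the following property. Along a subsequence of test graphs, $\hat Y_{[a]}\to x_aR(Q_a)$ for every $a$, where*
$$R(Q)=D+B(I-\Sigma(Q))^{-1}C,\qquad\Sigma(Q)=G^{1/2}(Q\otimes S)G^{1/2}.$$

The essential point is that the same matrices serve every index $a$.

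**Proof.** Equation (12) gives $(1-s)\|Z\|_F\le\|\pi(f(X))\|_F$. By (13), the coefficients $Z_{[a]}$ stay bounded. Pass to a subsequence on which $Z_{[a]}\to z_a$ for all $a$, and put $v_a=z_a(Q_a\otimes S)$.

By (12) and (13), the difference between $Z(\xi)$ and
$$z(\xi):=\pi\Big(\sum_a\xi_av_a+f\big(\bar x+\textstyle\sum_a\xi_ax_a\big)\Big)$$
tends to zero uniformly. Here $\pi$, $f$ and $g$ act separately on the $T$ blocks. With $\xi$ uniform on the sphere, weak convergence gives
$$z_a=\mathbb E[\xi_az(\xi)],\qquad\lim\hat Y_{[a]}=\mathbb E[\xi_ag(z(\xi))].$$

Suppose first that $\pi$, $f$ and $g$ are smooth. The divergence theorem gives $\mathbb E[\xi_au(\xi)]=\overline{\mathbb E}[\partial_au]$ for smooth $u$, where $\overline{\mathbb E}$ averages over the ball of radius $\sqrt p$. Writing Jacobians so that they act on row vectors, we obtain
$$\begin{aligned}
\mathbb E[\xi_az]&=v_a\overline{\mathbb E}[\pi']+x_a\overline{\mathbb E}[f'\pi'],\\
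\mathbb E[\xi_ag(z)]&=v_a\overline{\mathbb E}[\pi'g']+x_a\overline{\mathbb E}[f'\pi'g'].
\end{aligned}$$

The matrix $\pi'$ is symmetric with $0\preceq\pi'\preceq I$, so $\pi'^2\preceq\pi'$. Put $G=\overline{\mathbb E}[\pi']$, and let $L_0$ bound $\|f'\|_2$ and $\|g'\|_2$ on the relevant compact sets. For every row vector $w$,
$$\|w\,\overline{\mathbb E}[\pi'g']\|^2\le L_0^2\,\overline{\mathbb E}\|w\pi'\|^2\le L_0^2\,\|wG^{1/2}\|^2 .$$
Thus $\overline{\mathbb E}[\pi'g']=G^{1/2}C$ with $\|C\|_2\le L_0$. The transposed argument gives $\overline{\mathbb E}[f'\pi']=BG^{1/2}$ with $\|B\|_2\le L_0$. Consequently
$$\mathbb E[\xi_az]=(v_aG^{1/2}+x_aB)G^{1/2},\qquad\mathbb E[\xi_ag(z)]=v_aG^{1/2}C+x_aD_0, \tag{14}$$
with $\|D_0\|_2\le L_0^2$.

In general, hold the $v_a$ fixed and mollify $\pi$, $f$ and $g$. Mollification preserves the stated properties of $\pi'$, and a single $L_0$ works for all sufficiently fine mollifications. The left sides of (14) converge, and the matrices on the right stay bounded. A subsequential limit therefore gives (14) for the original maps.

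Now set $w_a=v_aG^{1/2}+x_aB$. Then $z_a=w_aG^{1/2}$, so $v_aG^{1/2}=w_a\Sigma(Q_a)$. Since $\|\Sigma(Q_a)\|_2\le s<1$, it follows that $w_a=x_aB(I-\Sigma(Q_a))^{-1}$. The second identity in (14) proves the lemma, with $D=D_0-BC$. ∎

We will choose the $Q_a$ on a line $Q(\lambda)=Q^{(0)}+\lambda Q^{(1)}$ with $\|Q(\pm1)\|_2\le1$. The matrix $\Omega=I-\Sigma(Q^{(0)})$ is then positive definite, and
$$\Omega\mp\Sigma(Q^{(1)})\succeq(1-s)I\succeq\tfrac{1-s}2\,\Omega .$$
Diagonalize $\Omega^{-1/2}\Sigma(Q^{(1)})\Omega^{-1/2}$ and absorb the change of basis into $B$ and $C$. Along the line, the response takes the form
$$R(\lambda)=D+B(I-\lambda\Lambda)^{-1}C,\qquad\Lambda=\operatorname{diag}(s_1,\dots,s_{M'}),\quad|s_j|\le s', \tag{15}$$
with real matrices, $M'=TM$ and $s'=(1+s)/2<1$.

### C.2 Approximation with Real Poles

Let $\mu$ be the law of $\cos\theta$ for uniform $\theta$. Given $L$, let $\lambda_l=\cos\frac{(2l-1)\pi}{2L}$ for $l=1,\dots,L$.

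**Lemma 9.** *Let $F(\lambda)=(I-\tau\lambda J)^{-1}$ have size $2k$. Given $M'$ and $s'<1$, there is an $L\ge2$ such that every $R$ of the form (15) satisfies*
$$\frac1L\sum_{l=1}^L\|F(\lambda_l)-R(\lambda_l)\|_F^2\ \ge\ \frac12\int\|F-R\|_F^2\,d\mu\ \ge\ \frac km\,q^{2+2M'/k}.$$

**Proof.** Let the columns of $U$ be an orthonormal basis of the $i$-eigenspace of $J$. Then $(U,\bar U)$ is unitary and $U^*FU=(1-i\tau\lambda)^{-1}I_k$. Put
$$E(\lambda)=I_k-(1-i\tau\lambda)U^*R(\lambda)U .$$
For real $\lambda$, the compressions of $F-R$ by $U$ and $\bar U$ are complex conjugates. The inequality of arithmetic and geometric means for the singular values of $E$ then gives
$$\|F-R\|_F^2\ge\frac{2\|E\|_F^2}{1+\tau^2\lambda^2}\ge\frac{2k\,|\det E|^{2/k}}{1+\tau^2\lambda^2}. \tag{16}$$

We have $\det E(-i/\tau)=1$. Moreover,
$$\det E(\lambda)\prod_j(1-\lambda s_j)=\det\begin{pmatrix}I-\lambda\Lambda&CU\\ (1-i\tau\lambda)U^*B&I-(1-i\tau\lambda)U^*DU\end{pmatrix}$$
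is a polynomial of degree at most $M'+k$.

Substitute $\lambda=(\zeta+\zeta^{-1})/2$, and write $s_j=2\omega_j/(1+\omega_j^2)$ with $\omega_j\in(-1,1)$. Then
$$1-\lambda s_j=\frac{(1-\omega_j\zeta)(\zeta-\omega_j)}{(1+\omega_j^2)\zeta}.$$
It follows that
$$\Phi(\zeta)=\zeta^k\det E(\lambda)\prod_j\frac{\zeta-\omega_j}{1-\omega_j\zeta}$$
is holomorphic on a neighborhood of the closed unit disk. On the unit circle, $|\Phi|=|\det E|$.

The point $\zeta=iq$ corresponds to $\lambda=-i/\tau$. Because $\omega_j$ is real,
$$\left|\frac{iq-\omega_j}{1-iq\omega_j}\right|^2=\frac{q^2+\omega_j^2}{1+q^2\omega_j^2}\ge q^2 .$$
Hence $|\Phi(iq)|\ge q^{k+M'}$.

The Poisson kernel at $iq$, averaged over the two points $e^{\pm i\theta}$, equals $m/(1+\tau^2\cos^2\theta)$. Since $|\Phi|^{2/k}$ is subharmonic,
$$q^{2+2M'/k}\le m\int\frac{|\det E|^{2/k}}{1+\tau^2\lambda^2}\,d\mu .$$
Together with (16), this proves the second inequality of the lemma.

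For the first, write $\|F-R\|_F^2=u/w$, where $w=(1+\tau^2\lambda^2)^2\prod_j(1-\lambda s_j)^2$ and $u$ is a nonnegative polynomial of degree at most $2M'+4$. On $[-1,1]$, the functions $w$, $1/w$ and $w'$ are bounded in terms of $M'$, $s'$ and $\tau$ alone. Equivalence of norms on polynomials of bounded degree therefore gives
$$\sup_{[-1,1]}|(u/w)'|\le c(M',s',\tau)\int(u/w)\,d\mu .$$
The midpoint rule in $\theta$ thus has relative error at most $1/2$ for large $L$, uniformly in $R$. ∎

### C.3 Proof of Theorem 4

Suppose the UGNN $\epsilon$-simulates the target. In each part we first choose $L$ from Lemma 9, with $M'=TM$ and $s'=(1+s)/2$. We then index the test data by $a=(l,j)$, where $l\le L$ and $j\le Td$, and set $Q_a=Q(\lambda_l)$.

**(a)** Take $T=1$, $Q(\lambda)=\lambda$, $\bar x=0$ and $x_{(l,j)}=e_j/\sqrt L$. Then $\|X\|_F^2=nd$. By (13), the target has coefficients $Y^*_{[a]}=x_aF(\lambda_l)$.

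Apply Bessel's inequality to $\hat Y-Y^*$ and pass to the limit using Lemma 8. Lemma 9 with $k=d/2$ gives
$$\epsilon^2d\ge\frac1L\sum_l\|F(\lambda_l)-R(\lambda_l)\|_F^2\ge\frac d{2m}\,q^{2+4M/d}.$$
Thus $q^{1+2M/d}\le\epsilon\sqrt{2m}$, which is the claim.

**(b)** Take $T=2$ and $\nu=(8\ell)^{-1/2}$. Let
$$Q(\lambda)=\begin{pmatrix}\kappa&\beta\lambda\\ \beta\lambda&-\kappa\end{pmatrix},\qquad\bar x=\frac{(\mathbf 1,-\mathbf 1)}{\sqrt2},\qquad x_{(l,j)}=\frac{\beta^2\nu}{\sqrt L}\,e_j .$$
On $[-1,1]$ we have $\|Q(\lambda)\|_2^2=\kappa^2+\beta^2\lambda^2\le1$. Since $\ell\ge1$, we also have $\|X\|_F^2/|\Xi|=d+2d\beta^4\nu^2\le2d$, so the input is allowed.

Let $\Theta=\operatorname{diag}(I_d,-I_d)$. We first replace the absolute value by the fixed sign pattern $\Theta$ and solve
$$Y^\circ(\xi)=(\kappa PY^\circ+X)(\xi)\,\Theta .$$
Direct multiplication gives $I-\kappa(Q(\lambda)\otimes I)\Theta=\beta^2(I-\tau\lambda J)$. The solution is therefore
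$$Y^\circ(\xi)=\frac{(\mathbf 1,\mathbf 1)}{\sqrt2}+\frac\nu{\sqrt L}\sum_{l,j}\xi_{(l,j)}\,e_j\Theta F(\lambda_l).$$

Next we show that $Y^\circ$ is close to the true fixed point. Since $\|F(\lambda)\|_2\le1$, each entry of $Y^\circ(\xi)$ equals $2^{-1/2}+\langle\xi,w\rangle$ for some $w$ with $\|w\|\le\nu$. On the sphere,
$$\mathbb E\xi_1^{2j}=\frac{(2j-1)!!\;p^j}{p(p+2)\cdots(p+2j-2)}\le(2j-1)!! .$$
Hence $\mathbb Ee^{\langle\xi,w\rangle}\le e^{\|w\|^2/2}$ for every $w$, and the Gaussian tail bound applies. The negative part of each entry thus has second moment at most
$$\int_0^\infty2v\exp\Big(-\frac{1/2+v^2}{2\nu^2}\Big)dv=2\nu^2e^{-2\ell}\le\frac{\epsilon^2(1-\kappa)^2}4 .$$

The map $Y\mapsto|\kappa PY+X|$ is a $\kappa$-contraction, and it sends $Y^\circ$ to $|Y^\circ|$. Therefore $\|Y^*-Y^\circ\|_F\le2\|(Y^\circ)_-\|_F/(1-\kappa)$. Along the test graphs this yields
$$\limsup\frac{\|Y^*-Y^\circ\|_F}{\sqrt{nd}}\le\epsilon,\qquad\text{and so}\qquad\limsup\frac{\|\hat Y-Y^\circ\|_F}{\sqrt{nd}}\le2\epsilon .$$

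The function $\beta^2\Theta R$ also has the form (15). Bessel's inequality and Lemmas 8 and 9, with $k=d$ and $M'=2M$, give
$$8d\epsilon^2\ge\frac{\nu^2}L\sum_l\|F(\lambda_l)-\beta^2\Theta R(\lambda_l)\|_F^2\ge\nu^2d\,\beta\,q^{2+4M/d}.$$
Thus $q^{1+2M/d}\le8\epsilon\sqrt{\ell/\beta}$, which is the claim. ∎

### C.4 Proof of Theorem 1

Let $\gamma=\operatorname{arcosh}(1/\kappa)$ and $u=\log(1/\epsilon)$. From $\tanh\gamma=\beta$, $\sinh\gamma=\beta/\kappa$ and $\kappa\ge1/2$, we get
$$\sqrt{1-\kappa}\le\gamma\le3\sqrt{1-\kappa}.$$
Take $c_0$ sufficiently small. In particular $1-\kappa\ge\epsilon$.

For the upper bound, let $N=\lceil6u/\gamma\rceil$. Then $N+1\le6u/\sqrt\epsilon+2\le1/\epsilon$. The factor multiplying $\|X\|_F$ in Theorem 3(c) is at most $60\,\epsilon^{-5/2}\epsilon^6\le\epsilon$, so width $2Nd$ suffices.

For the lower bound, we have $(1-\kappa^2)^{1/4}\ge\epsilon^{1/4}$ and $\ell\le2u$. Theorem 4(b) gives
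$$M_\epsilon(|\cdot|,\kappa I)\ge\frac d{2\gamma}\Big(\frac{3u}4-\log\big(8\sqrt{2u}\big)-3\Big)\ge\frac{du}{4\gamma}.\qquad∎$$

## Appendix D. Proofs Related to Exact Equivalence

### D.1 Proof of Lemma 2

Using $2\times2$ blocks, take
$$W=\tfrac12J,\qquad P=\begin{pmatrix}0&I\\ I&0\end{pmatrix},\qquad X=\begin{pmatrix}I\\ -W\end{pmatrix},\qquad\text{so that}\qquad Y^*=\begin{pmatrix}I\\ 0\end{pmatrix}.$$
The matrix $\Pi=(W\ \ I)$ satisfies $\Pi X=0$, $\Pi Y^*=W$ and $\Pi PY^*=I$. For $Y'$ near $Y^*$, the matrix $W'=(\Pi PY')^{-1}\Pi Y'$ is therefore defined and close to $W$. In particular, it has non-real eigenvalues.

If (4) holds, multiplying it by $\Pi$ gives $W'T=TS$. Hence $W'=(TST^\top)(TT^\top)^{-1}$. This is a symmetric matrix times a positive definite one, so its eigenvalues are real, a contradiction. ∎

### D.2 Proof of Theorem 6

*Sufficiency.* In both cases there is a real invertible $G$ such that $S=G^{-1}WG$ is symmetric. In (b), $G$ is positive diagonal. The eigenvalues of $S$ are real eigenvalues of $W$, so they lie in $[-h,h]$.

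The matrix $Z=Y^*G$ satisfies $Z=\sigma(PZS+XG)$. It therefore minimizes (3) with $A=I$ and $f(x)=xG$, where $\phi=0$ in (a) and $\phi$ is the indicator of the nonnegative orthant in (b). Take $g(z)=zG^{-1}$.

*Necessity.* We begin with an observation. Let $\Gamma$ be a real $d\times d$ matrix, and suppose that $(I-\lambda\Gamma)^{-1}$ agrees with a function of the form (15) at more than $M'+d$ points. Clearing denominators shows that they agree identically. Then
$$(zI-\Gamma)^{-1}=D/z+B(zI-\Lambda)^{-1}C$$
has only simple real poles, so $\Gamma$ is diagonalizable over $\mathbb R$. Below we use more than $TM+d$ distinct values $\lambda_l$ close to zero.

**(a)** Take $T=1$, $Q_{(l,j)}=\lambda_l$, $\bar x=0$ and $x_{(l,j)}=e_j$. Exactness and Lemma 8 give $R(\lambda_l)=(I-\lambda_lW)^{-1}$ for all $l$. The observation applies with $\Gamma=W$.

**(b)** Let $Q$ be any symmetric $d\times d$ matrix of norm at most one. Take $T=d$, and call coordinate $j$ of block $b$ *active* if $j=b$. Let $\bar x$ equal $1$ on the active coordinates and $-1$ elsewhere. Put $Q_{(l,j)}=\lambda_lQ$, and let $x_{(l,j)}$ be $\eta$ times the $j$-th active basis vector.

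Solve (1) with ReLU replaced by the projection onto the active coordinates. For small $\eta>0$, the pre-activations of this solution have the signs of $\bar x$ on the whole sphere. The solution is therefore the ReLU fixed point.

The restriction of $Q\otimes W$ to the active coordinates is the entry-wise product $Q\circ W$. By (13), exactness and Lemma 8, the active submatrix of $R(\lambda_l)$ equals $(I-\lambda_l\,Q\circ W)^{-1}$. By the observation and scaling, $Q\circ W$ is diagonalizable over $\mathbb R$ for every symmetric $Q$.

First take $Q$ supported on the entries $(i,j)$ and $(j,i)$, with $i\ne j$. This shows that either $W_{ij}W_{ji}>0$ or $W_{ij}=W_{ji}=0$. Join $i$ and $j$ by an edge in the first case.

Next consider a cycle of length $c\ge3$ in this graph. Take $Q_{ij}=\operatorname{sign}(W_{ij})/\sqrt{W_{ij}W_{ji}}$ on its edges, and zero elsewhere. The forward entries of $Q\circ W$ are $\sqrt{W_{ij}/W_{ji}}$, and the backward entries are their reciprocals.

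On the cycle, this matrix is diagonally similar to the circulant with forward entry $\varrho$ and backward entry $1/\varrho$, where $\varrho$ is the geometric mean of the forward entries. The circulant has an eigenvalue with imaginary part $(\varrho-\varrho^{-1})\sin(2\pi/c)$. Hence $\varrho=1$.

The product of the ratios $W_{ij}/W_{ji}$ around every cycle is therefore one. As in Kolmogorov's criterion for reversibility, define $G_{ii}>0$ along a spanning forest so that $W_{ij}/W_{ji}=G_{ii}^2/G_{jj}^2$. The cycle condition extends this identity to every edge, so $G^{-1}WG$ is symmetric. ∎
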